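# Exact minimax constants for total-effect estimation from a subcritically sampled interference graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant of the minimax squared error for the all-treated-versus-all-control contrast under additive interference on a sampled graph. There are $n$ units, in- and out-degrees are at most $d$, each outcome has absolute coefficient mass at most one, treatments are independent fair coins, and each arrow is retained independently with known probability $q$. Along sequences for which consistent estimation is possible, the minimax risk is

$$(4+o(1))\left(\frac{d^2}{n}+\frac{d}{nq}\right)$$

if $dq\to0$, or if $d\to\infty$ and $\limsup dq\le1$. In these ranges, which reach the percolation threshold of the retained graph, the inverse-inclusion estimator cannot be improved even by a constant factor. Above the threshold, with $d\to\infty$, it is asymptotically within a factor $1.3$ of optimal.

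For $d\ge56\log n$, we also find the minimax order over audits that measure pairs through arbitrary known noise and choose them after seeing all treatments and outcomes. When $d/\log n\to\infty$, the risk vanishes, and collection is the dominant error, we find the exact constant. Independent sampling attains it.

## 1 Introduction

This paper asks how much precision can still be gained when a total treatment effect is estimated from a randomly thinned interference graph. The starting point is the manuscript [S], which introduced this experiment. With $p=1-(1-q)^d$, its Theorem 6 bounds the minimax risk $R_{n,d}(q)$ by

$$\frac{1}{2560000\pi^2}\min\Big\{1,\frac{d^2}{np}\Big\}\le R_{n,d}(q)\le24\min\Big\{1,\frac{d^2}{np}\Big\}.$$

Section 6 of [S] leaves open the exact constant, falsely recorded arrows, and recording that depends on outcomes.

There is a natural reason to expect a better estimator. The inverse-inclusion score of [S] weights each source by its number of retained arrows. In the complete blocks used for the lower bound there, one retained arrow already locates a source, and the variation in this count is only noise. When $dq\to\lambda$, the block calculation suggests a risk proportional to $1/(1-e^{-\lambda})$, whereas the score pays the larger factor $1+1/\lambda$.

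Theorem 1 shows that the larger factor is correct for $0<\lambda\le1$. If $d\to\infty$ and $d^2/n\to0$, then

$$\frac{n}{d^2}\,R_{n,d}(q)\longrightarrow4\Big(1+\frac1\lambda\Big).$$

The proof constructs blocks of two slightly different sizes, with effects of opposite signs. Their retained graphs break into small trees, and a tree does not reveal which block it came from. The number of retained arrows at a source then becomes the only useful evidence about the sign of its effect.

Theorem 2 considers improving the audit. The analyst may choose pairs sequentially with the experimental results in hand, and each measurement may be noisy. For $d\ge56\log n$, the collection error has order $1/(q\mathcal I)$, up to the cap at one. Here $q$ is the fraction of pairs measured, and $\mathcal I$ is the Fisher information in one measurement about the density of the graph.

Both lower bounds come from one inequality, Lemma 2, which also gives a short proof of the lower-bound order in [S]. Sections 3–5 state the model and results, Section 6 describes what remains open, and the appendices contain all proofs.

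## 2 Related work

The closest work is [S]. The model, the inverse-inclusion score, and the idea of hiding the sources of recipients who share a response are taken from it. Lemma 1 sharpens its variance calculation, replacing the constant $5$ by $4$. With the graph known, the score is the additive case of the SNIPE estimator of Cortez-Rodriguez, Eichhorn and Yu (2023).

Kandiros, Harshaw and Sävje (2026) bound minimax rates over designs and estimators for a known network. Karwa and Airoldi (2026) also study minimax designs under interference and give sharp results for the case without interference. Li, Sussman and Kolaczyk (2021) correct exposure-specific means for independent false and missing edges. Here the graph is unknown, the assignment is fixed, and optimality is over all estimators and, in Theorem 2, over audits.

The proofs use several classical ideas. Lemma 2 is a van Trees argument (Gill and Levit, 1995), with the derivative computed as in the Margulis–Russo formula (Russo, 1981). Adding information along an adaptive sequence of measurements goes back to Wolfowitz (1947). The principle that a sufficiently sparse graph conceals planted labels is familiar from block models (Mossel, Neeman and Sly, 2015). We prove every version that we need.

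## 3 Population, causal target, and observation design

Let $V=\{1,\dots,n\}$, with $n\ge4$ and $1\le d\le n-1$. An arrow $(j,i)$ points from source $j$ to recipient $i\ne j$. Logarithms are natural.

**Definition 1 (Schedule class).** A schedule consists of a directed graph $G$ and potential outcomes

$$Y_i(z)=a_i+t_iz_i+\sum_{j:(j,i)\in G}b_{ij}z_j,\qquad z\in\{0,1\}^V.$$

It belongs to $\mathcal M_{n,d}$ if it meets two conditions.

- **(Degrees.)** All in- and out-degrees are at most $d$.
- **(Mass.)** $|a_i|+|t_i|+\sum_{j:(j,i)\in G}|b_{ij}|\le1$ for every $i$.

The target is $\tau=n^{-1}\sum_i[Y_i(\mathbf 1)-Y_i(\mathbf 0)]$. Both $\tau$ and all outcomes lie in $[-1,1]$.

Throughout, the treatments $Z_j$ are independent fair bits, $X_j=2Z_j-1$, and the analyst observes $Z$ and $Y(Z)$.

**Definition 2 (Independent audit).** Each arrow is retained with known probability $q\in(0,1]$, independently of the other arrows and of $Z$. Let $H$ be the retained graph. Define

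$$R_{n,d}(q)=\inf_T\sup_{\mathcal M_{n,d}}\mathbb E(T-\tau)^2,$$

where $T$ ranges over randomized estimators based on $(H,Z,Y(Z))$.

**Definition 3 (Adaptive noisy audit).** Let $P_0\ne P_1$ be known laws with densities $f_0,f_1$. Measuring a pair $(j,i)$ returns an independent draw from $P_1$ if $(j,i)\in G$, and from $P_0$ otherwise.

- **(Selection.)** Pairs are chosen one at a time, each at most once. Choices and stopping may depend on $Z$, $Y(Z)$, earlier measurements, and independent randomness.
- **(Budget.)** Under every schedule, the expected number of measurements is at most $qn^2$.

Let $R^{\rm ad}_{n,d}(q)$ be the infimum of worst-case squared risk over all such audits and all estimators. Put

$$\rho=\frac dn,\qquad f_\rho=\rho f_1+(1-\rho)f_0,\qquad \mathcal I=\mathcal I(\rho)=\int\frac{(f_1-f_0)^2}{f_\rho}.$$

## 4 Exact precision and attainable estimation

**Definition 4 (Score).** Given estimates $\widehat A_{ij}$ of the indicators $A_{ij}=\mathbf 1\{(j,i)\in G\}$, set

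$$\widehat T=\frac2n\sum_iY_i(Z)\Big(X_i+\sum_{j\ne i}\widehat A_{ij}X_j\Big).$$

The inverse-inclusion score of [S] uses $\widehat A_{ij}=\mathbf 1\{(j,i)\in H\}/q$.

**Theorem 1 (Exact minimax constant).** Let $d=d_n$ and $q=q_n$ satisfy

$$v_n:=\frac{4d^2}{n}+\frac{4d}{nq}\longrightarrow0.$$

- **(a) Up to the threshold.** If $dq\to0$, or if $d\to\infty$ and $\limsup dq\le1$, then $R_{n,d}(q)=(1+o(1))\,v_n$. The inverse-inclusion score attains this risk.
- **(b) All retention levels.** With $p=1-(1-q)^d$,
$$(4-o(1))\frac{d^2}{np}\le R_{n,d}(q)\le\frac{4(d+1)^2}{n}+\frac{4d(1-q)}{nq}.$$
If $d\to\infty$, the ratio of the upper bound to the lower bound is eventually less than $1.3$.

The hypothesis $v_n\to0$ is exactly the consistency condition of [S]. Part (a) shows that no constant multiple of $d^2/(np)$ describes the risk throughout the subcritical range. The limiting ratio is $4(1+1/\lambda)(1-e^{-\lambda})$, which rises from $4$ near $\lambda=0$ to about $5.06$ at $\lambda=1$.

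The value $dq=1$ enters through percolation. Exploring retained arrows alternately forwards and backwards gives a branching process with mean offspring about $dq$. Our construction uses the smallness of its components.

## 5 Adaptive and noisy edge collection

**Theorem 2 (Precision over all pairwise audits).** The laws $P_0,P_1$ may depend on $n$.

- **(a) Order.** If $d\ge56\log n$, then, with universal comparison constants,
$$R^{\rm ad}_{n,d}(q)\asymp\min\Big\{1,\ \frac{d^2}{n}+\frac1{q\mathcal I}\Big\}.$$
- **(b) Constant.** If $d/\log n\to\infty$, $q\mathcal I\to\infty$, and $q\mathcal I\,d^2/n\to0$, then
$$R^{\rm ad}_{n,d}(q)=\frac{4+o(1)}{q\mathcal I}.$$

In both parts, the bound is attained by measuring each pair independently with probability $q$.

For noiseless measurements, $\mathcal I=1/[\rho(1-\rho)]$. If $d/\log n\to\infty$ and $d/n\ll q\ll1/d$, both $R^{\rm ad}_{n,d}(q)$ and $R_{n,d}(q)$ are therefore asymptotic to $4d/(nq)$. In this range, an audit gains nothing at first order by targeting extreme outcomes, following discovered arrows, or using the assignment.

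For false arrows, take $q=1$. Suppose a true arrow is reported with probability $r_1\in(0,1/2]$, and an absent one with probability $r_0\le r_1/2$. With $\bar r=\rho r_1+(1-\rho)r_0$, we have $\mathcal I=(r_1-r_0)^2/[\bar r(1-\bar r)]$. For $d\ge56\log n$, the risk has order

$$\min\Big\{1,\ \frac{d^2}{n}+\frac{d}{nr_1}+\frac{r_0}{r_1^2}\Big\}.$$

With $r_1$ fixed and $d^2/n\to0$, consistency thus tolerates any $o(n)$ false arrows per recipient.

## 6 Limitations and future work

We do not determine the constant when $dq\to\lambda\in(1,\infty)$. For $d\to\infty$ and $d^2/n\to0$, the limit points of $nR_{n,d}(q)/(4d^2)$ then lie between $1/(1-e^{-\lambda})$ and $1+1/\lambda$. Large retained components can reveal blocks, so we expect the inverse-inclusion score to be improvable there, but we have not proved this. The constant for fixed $d$ and fixed $q$ is also undetermined.

The logarithmic degree condition in Theorem 2 ensures that a random graph obeys the degree bounds. The theorem covers measurements of pairs and does not cover requests for a unit's neighbor list. All results assume additive outcomes and independent fair treatments.

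# Appendices

## A Observable estimation

**Lemma 1 (Score risk).** Suppose the $\widehat A_{ij}$ are independent of each other and of $Z$, with means $A_{ij}$. For every schedule in $\mathcal M_{n,d}$,

$$\mathbb E(\widehat T-\tau)^2\le\frac{4(d+1)^2}{n}+\frac4{n^2}\sum_{i\ne j}\operatorname{Var}\widehat A_{ij}.$$

*Proof.*

1. Let $\mathcal N_i$ consist of $i$ and its sources. Put $b_{ii}=t_i$, $\sigma_i=\sum_{j\in\mathcal N_i}|b_{ij}|$, and $\bar a_i=a_i+\frac12\sum_{j\in\mathcal N_i}b_{ij}$. Then $Y_i(Z)=\bar a_i+\frac12\sum_{j\in\mathcal N_i}b_{ij}X_j$ and $|\bar a_i|\le1-\sigma_i/2$. Expanding the score gives
$$\mathbb E[\widehat T\mid Z]-\tau=\frac2n\sum_jX_j\sum_{i:\,j\in\mathcal N_i}\bar a_i+\frac1n\sum_{j<k}X_jX_k\sum_{i:\,j,k\in\mathcal N_i}(b_{ij}+b_{ik}).$$

2. The monomials are orthonormal, and each inner sum has at most $d+1$ terms. Apply Cauchy–Schwarz and $(b_{ij}+b_{ik})^2\le|b_{ij}|+|b_{ik}|$. The second moment of the display is at most
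$$\frac{(d+1)^2}{n^2}\sum_i\big[4(1-\sigma_i/2)^2+\sigma_i\big]\le\frac{4(d+1)^2}{n},$$
because $0\le\sigma_i\le1$.

3. Since $|Y_i|\le1$, the variance of $\widehat T$ given $Z$ is at most $4n^{-2}\sum_{i\ne j}\operatorname{Var}\widehat A_{ij}$. ∎

## B A risk bound from shared responses

**Definition 5 (Layout).** A layout is a random object with three parts.

- **(Graph.)** A graph $G$ with in- and out-degrees at most $d$.
- **(Groups.)** Disjoint, possibly empty sets $C_g\subseteq V$, indexed by a fixed finite set.
- **(Weights.)** Numbers $\beta_{gj}$ with $\sum_j|\beta_{gj}|\le1$, such that $\beta_{gj}\ne0$ implies $(j,i)\in G$ for all $i\in C_g\setminus\{j\}$.

Its mean effect is $m=n^{-1}\sum_g|C_g|\sum_j\beta_{gj}$.

**Definition 6 (Schedule priors).** Fix an integer $K\ge2$ and $h\in[0,1/K]$. Give each group a uniform sign $s_g$, a uniform integer $\kappa_g\in\{-K,\dots,K-1\}$, and a type. The type is *flat*, *idle*, or *active*, with probabilities $1-1/K$, $1/K-h$, and $h$. These choices are independent of each other and of the layout.

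All members of a group share one response function, and units outside the groups have response zero.

- A flat group has the constant response $s_gK/(K+1)$.
- Any other group has response $(\kappa_g+\zeta_g(z))/(K+1)$.
- In an idle group, $\zeta_g$ is a constant fair bit.
- In an active group, $\zeta_g(z)$ equals $z_j$ with probability $\max(\beta_{gj},0)$ and $1-z_j$ with probability $\max(-\beta_{gj},0)$. With the remaining probability it is a constant fair bit.

The function $\zeta_g$ is selected by an independent uniform variable. We call this variable and $\kappa_g$ the *draws* of the group. All choices precede the experiment. Because $|\kappa_g|\le K$ and $|\kappa_g+1|\le K$, every resulting schedule lies in $\mathcal M_{n,d}$.

Write $Y(\cdot)$ for the entire potential-outcome map, and set

$$\xi_j=\sum_{g\text{ flat}}s_g\beta_{gj},\qquad\Psi=\sum_j\xi_jX_j,\qquad c_K=4\Big(\frac{K-1}{K+1}\Big)^2,\qquad L_K=16\pi^2K^4.$$

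**Lemma 2 (Layout inequality).** Let the audit record $M$ be generated from $G$, $Z$, $Y(Z)$, and independent randomness. Define

$$J=\sup_h\mathbb E_h\big(\mathbb E_h[\Psi\mid M,Z,Y(\cdot)]\big)^2.$$

Every estimator based on $(M,Z,Y(Z))$ has worst-case squared risk at least

$$\frac{c_K(\mathbb Em)^2}{J+L_K}.$$

If the audit does not use $Z$ or $Y(Z)$, then $J=\sup_h\sum_j\mathbb E_h(\mathbb E_h[\xi_j\mid M,Y(\cdot)])^2$.

*Proof.* Include the estimator's seed in $M$; this does not change $J$. Clip $T$ to $[-1,1]$.

1. **Response laws.** Condition on the layout and $Z$, and put $u_g=\sum_j\beta_{gj}X_j$. The probability that $\zeta_g(Z)=1$ is $(1+u_g)/2$ in an active group and $1/2$ in an idle group. In both cases, $\kappa_g+\zeta_g(Z)$ takes each value strictly between $-K$ and $K$ with probability $1/(2K)$. The two laws therefore differ by
$$\frac{u_g}{4K}(\delta_K-\delta_{-K}).$$
This is the law of $s_gK$, reweighted by $s_gu_g/(2K)$.

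2. **Derivative.** The mean $\mathbb E_hT$ is a polynomial in $h$. Differentiating the type probabilities and using Step 1 gives
$$\frac{d}{dh}\mathbb E_hT=\sum_g\big(\mathbb E_h[T\mid g\text{ active}]-\mathbb E_h[T\mid g\text{ idle}]\big)=\sum_g\frac{\mathbb E_h[Ts_gu_g\mid g\text{ flat}]}{2K}=\frac{\mathbb E_h[T\Psi]}{2(K-1)}.$$
Also $\mathbb E_h\tau=h\,\mathbb Em/(K+1)$. The signs $s_g$ are independent of the layout, the types, $Z$, and $\tau$, so $\mathbb E_h\Psi=\mathbb E_h[\tau\Psi]=0$.

3. **Projection.** Let $\bar\Psi=\mathbb E_h[\Psi\mid M,Z,Y(\cdot)]$. Both $T$ and $\tau$ are functions of the conditioning variables. Hence
$$\mathbb E_h[(T-\tau)\bar\Psi]=2(K-1)\frac{d}{dh}\mathbb E_hT.$$

4. **Averaging.** Give $h$ the density $\varphi(h)=2K\sin^2(\pi Kh)$ on $[0,1/K]$. It vanishes at both endpoints, and $\int\varphi'^2/\varphi=4\pi^2K^2$. Integration by parts yields
$$\mathbb E\Big[(T-\tau)\Big(\frac{\bar\Psi}{2(K-1)}+\frac{\varphi'(h)}{\varphi(h)}\Big)\Big]=\frac{\mathbb Em}{K+1}.$$
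The second factor has second moment at most $J/[4(K-1)^2]+4\pi^2K^2$. Cauchy–Schwarz gives the stated bound for the Bayes risk, and hence for the worst-case risk.

5. If the audit does not use $Z$ or $Y(Z)$, then $X$ is independent of $(\xi,M,Y(\cdot))$. Orthonormality of the $X_j$ gives the last assertion. ∎

We repeatedly use the fact that enlarging a conditioning σ-field can only increase the second moment of a conditional expectation.

## C Complete-record block experiments

In this appendix, each unit has a source copy and a recipient copy. We first build a bipartite graph on the copies and thin it at rate $q$ to obtain $H^0$. An edge between the two copies of one unit is not an arrow of $G$, and any effect along it is an own-treatment effect. Such edges are deleted in passing from $H^0$ to $H$.

**Lemma 3 (Equal blocks).** Put $m_0=d\lfloor n/d\rfloor/n\ge\max\{1/2,\,1-d/n\}$. For every $K\ge2$,

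$$R_{n,d}(q)\ge\frac{c_Km_0^2d^2}{np+d+L_Kd^2},\qquad R^{\rm ad}_{n,d}(q)\ge\frac{c_Km_0^2d^2}{n+L_Kd^2}.$$

*Proof.*

1. Fix $\lfloor n/d\rfloor$ disjoint groups $C_g$ of size $d$. Partition the source copies of their members uniformly into sets $S_g$ of size $d$. Join $S_g$ completely to $C_g$, and put $\beta_{gj}=\mathbf 1\{j\in S_g\}/d$. Then $m=m_0$. For any audit, $J\le\sup_h\mathbb E_h\Psi^2\le n/d^2$, which proves the second bound.

2. For the independent audit, condition on $H^0$, all types, signs and draws, and the sets $S_g$ of the nonflat groups. These determine $H$ and $Y(\cdot)$. Sources of nonflat groups have $\xi_j=0$. Sources with a retained edge contribute at most $np/d^2$ to $J$.

3. The remaining sources fill $e_g\le d$ vacancies in each flat group. Every allocation gives $H^0$ the same probability, so the allocation is conditionally uniform. Suppose $e=\sum_{g\text{ flat}}e_g>0$. Each of these $e$ sources has conditional mean $\sum_gs_ge_g/(ed)$. Averaging over the signs, their total contribution is $\sum_ge_g^2/(ed^2)\le1/d$.

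Thus $J\le(np+d)/d^2$, and Lemma 2 applies. ∎

Taking $K=2$ recovers the order of the lower bound in [S].

**Lemma 4 (Blocks of two sizes).** If $d\to\infty$, $d^2/n\to0$, and $dq\to\lambda\in(0,1]$, then

$$\liminf\frac{n}{d^2}R_{n,d}(q)\ge4\Big(1+\frac1\lambda\Big).$$

*Proof.* Fix $K\ge2$ and $\varepsilon\in(0,1/4)$. Set

$$\mu=(1-2\varepsilon)\lambda,\quad\eta=d^{-1/2},\quad B=\Big\lceil\frac{n}{(2+\varepsilon)(1-2\varepsilon)d}\Big\rceil,\quad D=\frac{n}{(2+\varepsilon)B}.$$

Then $B\to\infty$, $D/d\to1-2\varepsilon$, and $qD\to\mu$.

1. **The layout.** There are $B$ blocks in each of two classes, $k=0$ and $k=1$. Each of the $2n$ copies independently selects a block. A given class-$k$ block is selected with probability $(1+\varepsilon)^kD/n$.

   Each source is independently *full* with probability $\eta$ and *partial* otherwise. In a class-$k$ block, a full source is joined to every recipient. A partial source is joined to each recipient independently with probability $(1+\varepsilon)^{-k}$. There are no edges between blocks. Let $H^0$ be the thinning of this graph.

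   Call a block *crowded* if it has more than $d$ recipients, more than $d$ sources, or more than $\eta d$ full sources. Delete all edges of crowded blocks in forming $G$ and $H$. Let $C_g$ be the recipients of block $g$. If $j$ is a full source of an uncrowded class-$k$ block $g$, set
$$\beta_{gj}=\frac{\gamma_k}{\eta d},\qquad\gamma_0=-e^{-\mu\varepsilon},\qquad\gamma_1=\frac1{1+\varepsilon}.$$
   All other weights are zero. This is a layout.

2. **Mean effect.** In a class-$k$ block, the numbers of recipients, partial sources, and full sources are binomial. Their means are $(1+\varepsilon)^kD$ times $1$, $1-\eta$, and $\eta$, respectively. All three means diverge, so each count is $1+o_P(1)$ times its mean. Since $(1+\varepsilon)(1-2\varepsilon)<1$, a given block is crowded with probability $o(1)$.

   The recipient and full-source counts are independent, with second moments $O(d^2)$ and $O(\eta^2d^2)$. By Cauchy–Schwarz, ignoring crowding changes $\mathbb Em$ by $o(1)$. Therefore
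$$\mathbb Em=\frac{BD^2}{nd}\big(\gamma_0+(1+\varepsilon)^2\gamma_1\big)+o(1)\longrightarrow\frac{1-2\varepsilon}{2+\varepsilon}\big(1+\varepsilon-e^{-\mu\varepsilon}\big).\tag{1}$$

3. **The component of a source.** Fix a source $j$. Let $\Gamma$ be its component in $H^0$, and let $N$ be its degree there. Put $\nu=(1+\varepsilon)qD$, whose limit is less than one.

   The expected number of self-avoiding paths with $\ell$ edges starting at $j$ is at most $\nu^\ell$. Requiring the last vertex to be a full source multiplies this bound by $\eta$. Requiring an extra edge from the last vertex back to the path multiplies it by at most $\ell q$. Summing over $\ell$ shows that $\mathbb E|\Gamma|=O(1)$. It also shows that, with probability tending to one, $\Gamma$ is a tree whose sources other than $j$ are all partial.

   If $j$ is partial, then $N\sim\operatorname{Bin}(n,qD/n)$. Hence $N$ converges in law to $N_\infty\sim\operatorname{Poisson}(\mu)$. In every case, $N$ is stochastically dominated by $\operatorname{Bin}(n,\nu/n)$.

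4. **Extra conditioning.** Call $\Gamma$ *exposed* if its block is crowded or nonflat. Let $\mathcal H_j$ record:

   - $H^0$ and the types, signs, and draws of all blocks;
   - the block of every vertex outside $\Gamma$;
   - whether each source other than $j$ is full;
   - whether $\Gamma$ is exposed;
   - for exposed $\Gamma$, its block and whether $j$ is full;
   - for unexposed $\Gamma$, only the sign $s$ of its block.

   If $\Gamma$ is unexposed, a block is crowded exactly when its vertices outside $\Gamma$ make it crowded. Thus $\mathcal H_j$ determines the crowded blocks and the membership of all nonflat blocks, and so determines $H$ and $Y(\cdot)$. By Lemma 2 and symmetry,
$$J\le n\sup_h\mathbb E_h\big(\mathbb E_h[\xi_j\mid\mathcal H_j]\big)^2.\tag{2}$$
   The calculation below does not depend on $h$. If $\Gamma$ is exposed, then $\xi_j=0$. Otherwise,
$$d\,\mathbb E[\xi_j\mid\mathcal H_j]=\frac s\eta\sum_{k=0}^1\gamma_k\,\mathbb P(j\text{ is full and in class }k\mid\mathcal H_j).\tag{3}$$

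5. **Posterior weights.** Suppose $\Gamma$ is unexposed. All its vertices lie in one block. Write $\omega(g,\mathrm{full})$ and $\omega(g,\mathrm{partial})$ for the unnormalized posterior weights of that block being $g$ and of the two possibilities for $j$.

   A weight is zero unless $g$ is flat, has sign $s$, and is uncrowded with $\Gamma$ included. Otherwise it is the product of:

   - the probability that all vertices of $\Gamma$ select $g$;
   - the factor $\eta$ or $1-\eta$;
   - the probabilities of the retained edges of $\Gamma$;
   - the probabilities that no other within-block pair touching $\Gamma$ is retained.

   Making $j$ full multiplies the third factor by $(1+\varepsilon)^{kN}$. It cannot increase the fourth factor or make a crowded block uncrowded. Hence
$$\omega(g,\mathrm{full})\le\frac{\eta}{1-\eta}(1+\varepsilon)^N\omega(g,\mathrm{partial}),$$
   and (3) gives
$$\big|d\,\mathbb E[\xi_j\mid\mathcal H_j]\big|\le\frac{(1+\varepsilon)^N}{1-\eta}.\tag{4}$$

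6. **Posterior limit.** Now suppose $\Gamma$ is a tree with a bounded number $v$ of vertices, and that its other sources are partial. Consider a class-$k$ block with nonzero weight and with all three counts $1+o(1)$ times their means.

   When $j$ is partial, the $v$ selections contribute $(1+\varepsilon)^{kv}$ and the $v-1$ edges contribute $(1+\varepsilon)^{-k(v-1)}$, up to factors common to all blocks. Each vertex contributes $e^{-\mu}(1+o(1))$ to the fourth factor. Here the full sources outside $\Gamma$ are negligible because $q\eta D\to0$.

   When $j$ is full, its contribution to the fourth factor becomes $e^{-\mu(1+\varepsilon)^k}(1+o(1))$. Up to one common factor, we obtain
$$\omega(g,\mathrm{partial})\sim(1+\varepsilon)^k,\qquad\omega(g,\mathrm{full})\sim\eta\,(1+\varepsilon)^{k}(1+\varepsilon)^{kN}e^{-\mu\varepsilon k}.$$

   By Step 2 and Markov's inequality, all but $o_P(B)$ blocks have such counts. Removing or inserting $\Gamma$ changes them by at most $v$, so these blocks stay uncrowded. The exceptional blocks have weights at most a constant multiple of those displayed, because the fourth factor is at most one. Finally, each class contains $\frac12(1-1/K)B(1+o_P(1))$ flat blocks of each sign.

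   Summing over blocks and substituting in (3) gives
$$d\,\mathbb E[\xi_j\mid\mathcal H_j]=s\,\frac{\gamma_0+\gamma_1(1+\varepsilon)^{N+1}e^{-\mu\varepsilon}}{2+\varepsilon}+o_P(1)=\frac{s\,e^{-\mu\varepsilon}}{2+\varepsilon}\big((1+\varepsilon)^N-1\big)+o_P(1).$$
   By Step 3, this holds on the whole unexposed event, without a restriction on $\Gamma$.

7. **Conclusion.** The right side of (4) has bounded fourth moment by Step 3. Uniform integrability and (2) therefore give
$$\limsup\frac{d^2}{n}J\le\frac{e^{-2\mu\varepsilon}}{(2+\varepsilon)^2}\,\mathbb E\big((1+\varepsilon)^{N_\infty}-1\big)^2.$$
   Apply Lemma 2 with (1), use $n/d^2\to\infty$, and then let $K\to\infty$:
$$\liminf\frac{n}{d^2}R_{n,d}(q)\ge\frac{4(1-2\varepsilon)^2(1+\varepsilon-e^{-\mu\varepsilon})^2}{e^{-2\mu\varepsilon}\big(e^{\mu(2\varepsilon+\varepsilon^2)}-2e^{\mu\varepsilon}+1\big)}.$$
   As $\varepsilon\downarrow0$, the numerator is asymptotic to $4\varepsilon^2(1+\lambda)^2$ and the denominator to $\varepsilon^2\lambda(1+\lambda)$. ∎

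## D Adaptive audits of a random graph

If a pair is an arrow with prior probability $\rho$, its posterior probability after one measurement is $\rho+\rho(1-\rho)(f_1-f_0)/f_\rho$. This has variance $\rho^2(1-\rho)^2\mathcal I(\rho)$, which cannot exceed $\rho(1-\rho)$. For $\rho'\le\rho$, we also have $f_{\rho'}\ge(\rho'/\rho)f_\rho$. Consequently,

$$\mathcal I(\rho)\le\frac1{\rho(1-\rho)}\le2n,\qquad\rho'\,\mathcal I(\rho')\le\rho\,\mathcal I(\rho).\tag{5}$$

**Lemma 5 (Adaptive lower bound).** If $0<\varepsilon\le1/2$ and $\varepsilon^2d\ge14\log n$, then for every $K\ge2$,

$$R^{\rm ad}_{n,d}(q)\ge\frac{c_K\big[(1-\varepsilon)(1-1/n)-n^{-4}\big]^2}{q\mathcal I+3+L_K}.$$

*Proof.* Fix an audit and $h\in[0,1/K]$.

1. **The layout.** Let $G^0$ contain each off-diagonal pair independently with probability $\rho'=(1-\varepsilon)\rho$. Let $E$ be the event that some degree exceeds $d$. Chernoff's bound gives
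$$\mathbb P(E)\le2ne^{-\varepsilon^2d/2}\le n^{-5}.$$
Take $G=G^0$ off $E$, and take $G$ empty on $E$. Use singleton groups and weights $\beta_{ij}=A_{ij}/d$. Then
$$\mathbb Em=\frac{\mathbb E|G|}{nd}\ge(1-\varepsilon)(1-1/n)-n^{-4}.$$

2. **An unconstrained run.** Run the same audit on $G^0$, whose indicators we denote by $A^0_{ij}$. Generate the responses with weights $A^0_{ij}/d$, except that a recipient of in-degree above $d$ gets zero weights. Put
$$\Psi^0=\frac1d\sum_{i\text{ flat}}s_i\sum_{j\ne i}A^0_{ij}X_j.$$
Let $\mathcal D=(M,Z,Y(\cdot))$, and let $\mathcal D^0$ be its analogue in this run. Using the same randomness, $(\Psi,\mathcal D)=(\Psi^0,\mathcal D^0)$ off $E$. The unconstrained run makes at most $(q+n^{-5})n^2$ measurements in expectation.

3. **Information in that run.** Condition initially on $Z$, the audit's seed, all types, signs and draws, and the arrows and potential measurements of all pairs with a nonflat recipient. This determines the responses. The other indicators remain independent Bernoulli$(\rho')$ variables. The initial conditional mean of $\Psi^0$ is
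$$\frac{\rho'}d\sum_{i\text{ flat}}s_i\sum_{j\ne i}X_j,$$
whose second moment is at most $(\rho'n/d)^2\le1$.

   Each pair is selected using past information only. Measuring a pair with a flat recipient therefore updates only its own indicator. The conditional mean of $\Psi^0$ changes by $\pm1/d$ times the change in that pair's posterior probability. By (5), this martingale increment has conditional variance at most
$$\rho'^2\mathcal I(\rho')/d^2\le\mathcal I/n^2.$$
   Other measurements change nothing. Summing the increments gives
$$J^0:=\mathbb E\big(\mathbb E[\Psi^0\mid\mathcal D^0]\big)^2\le1+(q+n^{-5})\mathcal I.$$

4. **Comparison.** Both $|\Psi|$ and $|\Psi^0|$ are at most $n^2$. Write $\psi(\mathcal D)=\mathbb E[\Psi\mid\mathcal D]$, choosing $|\psi|\le n^2$ everywhere, and put $J_h=\mathbb E\psi(\mathcal D)^2$. The coupling gives
$$J_h=\mathbb E[\psi(\mathcal D)\Psi]\le\mathbb E[\psi(\mathcal D^0)\Psi^0]+\frac2n\le\frac{J_h+1/n+J^0}{2}+\frac2n.$$
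Thus $J_h\le J^0+5/n\le q\mathcal I+3$, using (5) and $n\ge4$. Lemma 2 completes the proof. ∎

## E Proofs of the main results

*Proof of Theorem 1.*

1. For the inverse-inclusion score, $\sum_{i\ne j}\operatorname{Var}\widehat A_{ij}\le nd(1-q)/q$. Lemma 1 gives the upper bound in (b). That bound is $(1+o(1))v_n$ if $d\to\infty$ or $dq\to0$.

2. We have $p\ge1-e^{-dq}\ge(1-e^{-1})\min\{1,dq\}$, so $v_n\to0$ implies $np/d^2\to\infty$. Also $m_0\to1$. Apply Lemma 3, letting first $n$ and then $K$ tend to infinity, to obtain the lower bound in (b).

3. If $dq\to0$, then $p\le dq$ makes this lower bound at least $(1-o(1))v_n$. If $d\to\infty$ and $\limsup dq\le1$, every subsequence has a further subsequence with $dq\to\lambda\in[0,1]$. Use the preceding observation when $\lambda=0$, and Lemma 4 otherwise. This proves (a).

4. If $d\to\infty$ and $dq\to\lambda\in[0,\infty]$, the ratio of the bounds in (b) tends to $(1+1/\lambda)(1-e^{-\lambda})$, read as $1$ at the endpoints. This function is maximized at the positive root of $e^\lambda=1+\lambda+\lambda^2$, where it equals $1+\lambda/(1+\lambda+\lambda^2)$. The root exceeds $1.78$, so the maximum is less than $1.3$. ∎

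*Proof of Theorem 2.*

1. Define
$$w=\rho+\frac{f_1-f_0}{\mathcal I f_\rho}.$$
Direct integration gives $\int wf_1=1$, $\int wf_0=0$, and $\int w^2f_\rho=\rho^2+1/\mathcal I$. By (5), the last quantity is at most $1/[(1-\rho)\mathcal I]$.

2. Measure each pair independently with probability $q$. Let $\widehat A_{ij}$ be $w/q$ evaluated at the measurement, and zero for an unmeasured pair. These estimates are unbiased. For each $i$,
$$\sum_j\operatorname{Var}\widehat A_{ij}\le\frac1q\Big(d\int w^2f_1+n\int w^2f_0\Big)\le\frac{n}{(1-\rho)^2q\mathcal I}.$$
Lemma 1 and the zero estimator give
$$R^{\rm ad}_{n,d}(q)\le\min\Big\{1,\ \frac{4(d+1)^2}{n}+\frac4{(1-\rho)^2q\mathcal I}\Big\}.$$
If $\rho\ge1/2$, then $d^2/n\ge1$. The upper bounds in (a) and (b) follow.

3. For the lower bound in (a), take $K=2$. Lemma 3 gives a universal multiple of $\min\{1,d^2/n\}$. Lemma 5 with $\varepsilon=1/2$ gives a universal multiple of $\min\{1,1/(q\mathcal I)\}$. The larger of these bounds has the stated order.

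4. Under the hypotheses of (b), Lemma 5 eventually applies for every fixed $\varepsilon$. It gives $\liminf q\mathcal I\,R^{\rm ad}_{n,d}(q)\ge c_K(1-\varepsilon)^2$. Let $K\to\infty$ and $\varepsilon\downarrow0$. ∎

## References

[S] Manuscript on minimax precision for the total treatment effect under additive interference with independently retained arrows. Author and title were not given in the copy consulted.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

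Li, W., Sussman, D. L. and Kolaczyk, E. D. (2021). Causal inference under network interference with noise. arXiv:2105.04518.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* 162, 431–461.

Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56, 229–237.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics* 18, 215–230.
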